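# The rectilinear repeater tree problem: a sharp threshold at one bifurcation delay

Claude

*Autonomous unpublished manuscript*

**Keywords:** repeater trees, rectilinear Steiner trees, length restrictions, hardness of approximation, Kraft's inequality, dynamic programming

**Abstract.** A repeater tree connects a root to $n$ sinks in the rectilinear plane. The signal is delayed by the length of the wires and by a constant $b>0$ at every bifurcation, and every sink has a deadline. For a given topology, a shortest tree meeting the deadlines can be computed in polynomial time. We consider the problem of choosing the topology as well, assuming that the deadlines can be met.

We prove that its approximability changes abruptly at a lateness of exactly $b$. For every fixed $\delta>0$ it is NP-hard to come within a factor $n^{1-\delta}$ of the optimal length, even if the deadlines may be exceeded by any amount less than $b$. A factor $n$ is trivial. If the deadlines may be exceeded by $b$, a factor $O(\log n)$ is achieved in polynomial time. We also give a quasi-polynomial time algorithm that exceeds both the deadlines and the optimal length by a factor of at most $1+\varepsilon$, for any fixed $\varepsilon>0$.

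## 1 Introduction

An instance of the *Rectilinear Repeater Tree Problem* consists of a root $r$ at the origin, a set $T$ of $n\ge2$ sinks with positions $p:T\to\mathbb Z^2$, integral deadlines $l_t\ge0$ for $t\in T$, and an integral *bifurcation delay* $b>0$.

A *tree* for the instance is an arborescence $S$ together with an embedding $\pi:V(S)\to\mathbb R^2$ that keeps the root and the sinks at their positions. The root has one child, the leaves are the sinks, and all other vertices, the *Steiner points*, have two children. Vertices may coincide. We write $\|\cdot\|$ for the $\ell_1$ norm and $d_\pi(v)$ for the length of the path from $r$ to $v$. The *depth* $h(v)$ is the number of Steiner points that are proper ancestors of $v$. The signal arrives at a sink $t$ at time
$$a(t)=d_\pi(t)+b\,h(t).$$
The *lateness* of the tree is $\max_t\,(a(t)-l_t)$, and the tree is *feasible* if its lateness is at most $0$. We look for a feasible tree of minimum length
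$$c(\pi)=\sum_{(v,w)\in E(S)}\|\pi(v)-\pi(w)\|.$$
We always assume that a feasible tree exists, which is easy to check, and denote the minimum by OPT. Trees that exceed the deadlines are also compared with this value.

The problem comes from VLSI design, where the length of a repeater tree measures its power consumption and the deadlines express the timing constraints. The delay model is that of Bartoschek et al. [2]. The term $b\,h(t)$ accounts for the capacitance of side branches, and such terms are also used in current global routing [6].

If $S$ is given, the deadlines become length restrictions $d_\pi(t)\le l_t-b\,h(t)$, and Maßberg [10] computes an optimal embedding in polynomial time. This leaves the question of how well $S$ can be chosen. For general metric spaces, Held and Rotter [7] ruled out a constant factor unless P = NP. They also construct trees of lateness at most $2b+\varepsilon\max_t l_t$ and length $O((\mathrm{OPT}+bn)/\varepsilon)$ for $0<\varepsilon\le1$. In the rectilinear plane, Maßberg [11] proved strong NP-hardness for the special case in which all depths are prescribed and all root-sink paths must be shortest paths. This is the *Depth-Restricted Rectilinear Steiner Arborescence Problem*. Without the depths it has a 2-approximation [12] and an approximation scheme [9]. To our knowledge, not even an approximation scheme for the repeater tree problem in the plane had been excluded.

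In this paper we show that, unless P = NP, no polynomial time algorithm achieves a factor $n^{1-\delta}$ with lateness less than $b$. With lateness $b$, we achieve a factor $O(\log n)$.

A small instance shows the effect of one bifurcation delay. Let $b=1$, place $t_1,t_3$ at $(10,0)$ and $t_2,t_4$ at $(0,10)$, and let the deadlines of $t_1,\dots,t_4$ be $11,12,13,13$. In a feasible tree the depths are $1,2,3,3$. Hence $t_3$ and $t_4$ are siblings, all Steiner points lie at the origin, and the length is $40$. With lateness $1$ we can pair the sinks of equal position and obtain length $20$.

Section 2 collects two observations on depths and shortest paths. Section 3 contains the hardness result. In Section 4 we give the algorithm with lateness $b$. There we also obtain a factor $O(D\log n)$ without any lateness, where $D$ is the least possible maximum depth of a feasible tree. Section 5 introduces a dynamic program, from which we derive in Section 6 a quasi-polynomial time $(1+\varepsilon)$-approximation with $a(t)\le(1+\varepsilon)l_t$. We leave open whether a constant factor is possible with lateness $b$.

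## 2 Depths and shortest paths

Logarithms have base 2, and $\lambda:=\lceil\log n\rceil$. We set
$$k_t:=\left\lfloor\frac{l_t-\|p(t)\|}{b}\right\rfloor,\qquad K:=\sum_{t\in T}2^{-k_t}.$$
Every feasible tree satisfies $h(t)\le k_t$ for all $t$. By Kraft's theorem [8], every tree satisfies $\sum_t2^{-h(t)}=1$, and a topology with $h(t)\le k_t$ for all $t$ exists if and only if $K\le1$. Placing all its Steiner points at the origin gives a feasible tree of length $\sum_t\|p(t)\|\le n\cdot\mathrm{OPT}$.

We call an instance *tight* if $K=1$ and $l_t=\|p(t)\|+bk_t$ for all $t$. Tight instances are the instances of the depth-restricted arborescence problem.

**Proposition 1.** *In a tight instance, every tree of lateness less than $b$ satisfies $h(t)=k_t$ and $d_\pi(t)<\|p(t)\|+b$ for all $t\in T$.*

*Proof.* From $\|p(t)\|+b\,h(t)\le a(t)<\|p(t)\|+b(k_t+1)$ we get $h(t)\le k_t$. As $\sum_t2^{-h(t)}=1=K$, equality holds for every $t$. The bound on $d_\pi(t)$ follows. ∎

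The *box* of a vertex is the bounding box of the sinks in its subtree. The *box embedding* of a topology places each Steiner point at the point of its box closest to the origin. For sinks in the first quadrant this is the embedding used in [11].

**Lemma 1.** *The box embedding satisfies $d_\pi(t)=\|p(t)\|$ for all $t\in T$. The total length of the two edges leaving a Steiner point is at most half the perimeter of its box.*

*Proof.* Consider one coordinate. Along a root-sink path the boxes project to nested intervals. Their points closest to $0$ move away from $0$ and never change sides, which proves the first claim.

Let $[x_1,x_2]$ be the interval of a Steiner point $v$. If $x_1\ge0$ or $x_2\le0$, then $v$ has the same coordinate as one of its children. Otherwise $v$ has coordinate $0$, and the coordinates of its children are neither both positive nor both negative. In both cases $v$ lies between its children, so the two edges contribute at most $x_2-x_1$. ∎

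## 3 Main section

In this section we prove the hardness result. By Proposition 1, a tight instance prescribes the number of Steiner points of each depth. We use these numbers as capacities for which distant parts of the tree compete.

We start with an auxiliary problem. Let $\Phi$ be a formula in conjunctive normal form with three literals per clause, repetitions allowed. By adding clauses $x\vee x\vee\bar x$ we may assume that every literal occurs.

A *slot* is a pair of consecutive integers, which we call *levels*. We partition a range of levels $1,\dots,L$ into slots. First comes one slot for each occurrence of a literal, arranged so that the slots of each literal form an interval, its *block*. Then comes one slot for each clause. We set $\operatorname{cap}(j)=1$ on the blocks, $\operatorname{cap}(j)=2$ on the clause slots, and $\operatorname{cap}(j)=0$ for all other integers $j$.

A *job* is a pair of disjoint intervals of levels. Each variable $x$ gives a job consisting of the blocks of $x$ and $\bar x$. Each occurrence gives a job consisting of its own slot and the slot of its clause. A *selection* chooses one interval from every job such that each level $j$ is covered at most $\operatorname{cap}(j)$ times.

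**Lemma 2.** *A selection exists if and only if $\Phi$ is satisfiable.*

*Proof.* Given a satisfying assignment, let every variable choose the block of its false literal. Occurrences of true literals choose their own slots. The other occurrences, at most two per clause, choose their clause slots.

Conversely, given a selection, declare a literal false if its variable chooses its block. In each clause some occurrence chooses its own slot. This slot has capacity $1$, so the literal is true. ∎

Now we construct a tight instance with $b=1$, depending on an integer $M\ge1$. Number the jobs $g=1,\dots,G$ and let $h_0=\lceil\log 4G\rceil$. We identify level $j$ with depth $h_0+M+j$. Thus a *sink of level $j$* is a sink with deadline $\|p(t)\|+h_0+M+j$.

Write the two intervals of job $g$ as
$$I_g=[i_1,i_2-1],\qquad J_g=[i_3,i_4],\qquad\text{where } 1\le i_1<i_2\le i_3<i_4\le L .$$
The job gets four *sites*
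$$q_4=\big(8g,\;8(G+1-g)\big),\qquad q_\nu=q_4+(2\nu,\,8-2\nu)\quad(\nu=1,2,3).$$
We omit the index $g$ from $i_\nu$ and $q_\nu$. All sites have positive even coordinates, and distinct sites have distance at least $4$. In the componentwise order, two sites $q,q'$ satisfy
$$q\le q'\iff q=q'\ \text{ or }\ q\text{ is the site }q_4\text{ of the job of }q'. \tag{1}$$

Job $g$ has the following sinks.

- At each site $q_\nu$ there is one sink of every level $-M+1,\dots,i_\nu$. Following [11], where such groups of sinks are also used, we call this a *cascade*.
- At $q_1$ there is a further sink $u_1$ of level $i_4$.
- At $q_2$ and $q_3$ there are further sinks $u_2$ and $u_3$, respectively, of level $i_4+1$.

We write $[A]$ for the truth value of a statement $A$. For $j>-M$, the number of sinks of job $g$ and level $j$ is
$$n_g(j)=\sum_{\nu=1}^4[j\le i_\nu]+[j=i_4]+2[j=i_4+1].$$
For $j\ge-M$ we want the number of Steiner points of level $j$ to be
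$$m(j):=\operatorname{cap}(j)+\sum_gf_g(j),\qquad f_g(j):=[j<i_1]+[j<i_3]+[j<i_4]+[j\le i_4].$$
Note that $m(j)=4G$ for $j\le0$ and that $m(L+1)=0$.

To this end we add *free sinks* at the point $z=(8G+8,8G+8)$, which dominates all sites. We add $2^{h_0}-4G$ free sinks of level $-M$, and
$$e_j:=2m(j-1)-m(j)-\sum_gn_g(j)$$
free sinks of level $j$ for $j=1,\dots,L+1$. These numbers are nonnegative. Indeed,
$$2f_g(j-1)-f_g(j)-n_g(j)=[j=i_1]+[j=i_3]+[i_2<j\le i_4],$$
and $2\operatorname{cap}(j-1)\ge\operatorname{cap}(j)$ for $j\ge2$. For $j=1$ we have $\operatorname{cap}(1)=1$, and some job has $i_1=1$.

For every $j>-M$ there are now exactly $2m(j-1)-m(j)$ sinks of level $j$. The sum defining $K$ telescopes to $1$, so the instance is tight. By Proposition 1 and induction on $j$, every tree of lateness less than $1$ has exactly $m(j)$ Steiner points of level $j$, for all $j\ge-M$.

Let $F$ be the number of free sinks and $W:=(7G+F)\,\|z\|$. We have $n=4GM+N$, where $N$, $F$ and $W$ are independent of $M$ and polynomially bounded in the size of $\Phi$.

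**Lemma 3.** *If a selection exists, then $\mathrm{OPT}\le W$.*

*Proof.* We start with a complete binary tree that has $2^{h_0}$ vertices of level $-M$, and place its vertices of smaller level at the origin. Of the vertices of level $-M$, one is assigned to each site, and the others are the free sinks of that level.

At the vertex assigned to $q_\nu$ we start a path of Steiner points of levels $-M,\dots,i_\nu-1$, all placed at $q_\nu$. We call it the *spine* of $q_\nu$ and attach the cascade to it, one sink per vertex. The last vertex of the spine has room for one more child. We continue according to the selection.

- If $g$ chooses $I_g$, we extend the spine of $q_1$ to level $i_4-1$ and attach $u_1$. We extend the spine of $q_4$ to level $i_4$ and attach $u_2$ and $u_3$.
- If $g$ chooses $J_g$, we attach $u_1$ to the last vertex of the spine of $q_4$. We extend the spines of $q_2$ and $q_3$ to level $i_4$ and attach $u_2$ and $u_3$, respectively.

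In these two cases, the number of vertices of level $j$ on the four spines is
$$[j<i_4]+[j<i_2]+[j<i_3]+[j\le i_4]=f_g(j)+[j\in I_g] \tag{2}$$
and
$$[j<i_1]+2[j\le i_4]+[j<i_4]=f_g(j)+[j\in J_g], \tag{3}$$
respectively. As the selection respects the capacities, the total number $s(j)$ of spine vertices of level $j$ is at most $m(j)$.

We complete the tree for $j=1,\dots,L+1$ in turn. The $m(j-1)$ Steiner points of level $j-1$ have
$$2m(j-1)-s(j)-\sum_gn_g(j)=e_j+\big(m(j)-s(j)\big)$$
vacant places for children. We fill them with the $e_j$ free sinks of level $j$ and with $m(j)-s(j)$ new Steiner points, each placed at the position of its parent. Since $m(L+1)=0$, we end with a tree in which all sinks have their prescribed levels.

Both coordinates are nondecreasing along every edge, so the tree is feasible. An edge of positive length enters the first vertex of a spine, a sink $u_\nu$ or a free sink. There are at most $7G+F$ such edges, each of length at most $\|z\|$. ∎

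**Lemma 4.** *If there is a tree of lateness less than $1$ and length less than $M$, then a selection exists.*

*Proof.* Among the $M$ levels $-M+1,\dots,0$ there is one, say $j_0+1$, for which all edges entering sinks of this level are shorter than $1$. Each site $q$ carries one such sink. Let $s_q$ be its parent. The vertices $s_q$ are distinct, since $\|\pi(s_q)-q\|<1$. As $m(j_0)=4G$, they are all the Steiner points of level $j_0$. Let $S_q$ be the subtree rooted at $s_q$. Every vertex of level greater than $j_0$ lies in exactly one of these subtrees.

Suppose that a sink $t$ at a site $q'$ lies in $S_q$ and that $q\not\le q'$. In some coordinate $q$ exceeds $q'$ by at least $2$, so $\pi(s_q)$ exceeds $q'$ by more than $1$. Then $d_\pi(t)>\|p(t)\|+2$, contradicting Proposition 1. By (1), a sink at $q_\nu$ of level greater than $j_0$ therefore lies in $S_{q_\nu}$ or in the subtree $S_{q_4}$ of the same job.

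Fix a job $g$, and give each sink of level $j$ the weight $2^{-j}$. The sinks of $S_{q_4}$ have total weight $2^{-j_0}$. They include the cascade sinks at $q_4$ of levels $j_0+1,\dots,i_4$. Hence the remaining sinks of $S_{q_4}$ have total weight $2^{-i_4}$. For $\nu\le3$ the last sink of the cascade at $q_\nu$ has weight $2^{-i_\nu}>2^{-i_4}$, so it lies in $S_{q_\nu}$.

A subtree $S_q$ containing a sink of level $i$ contains a Steiner point of every level $j$ with $j_0\le j<i$. We use this to count the Steiner points of level $j\ge1$ in the four subtrees of $g$.

- Suppose that $u_1$ lies in $S_{q_1}$. Then the four subtrees contain sinks of levels $i_4,i_2,i_3,i_4$, respectively. One of them also contains the parent of $u_2$, which has level $i_4$. So the count is at least (2). We let $g$ choose $I_g$.
- Suppose that $u_1$ lies in $S_{q_4}$. It uses up the weight $2^{-i_4}$, so $u_2$ lies in $S_{q_2}$ and $u_3$ lies in $S_{q_3}$. The four subtrees contain sinks of levels $i_1,i_4+1,i_4+1,i_4$, respectively. So the count is at least (3). We let $g$ choose $J_g$.

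The subtrees are disjoint, and the tree has $\operatorname{cap}(j)+\sum_gf_g(j)$ Steiner points of level $j$. Thus at most $\operatorname{cap}(j)$ chosen intervals contain $j$. ∎

These lemmata yield our main result.

**Theorem 1.** *Let $0<\delta<1$ be fixed. Unless P = NP, there is no polynomial time algorithm that always returns a tree of lateness less than $b$ and length at most $n^{1-\delta}\,\mathrm{OPT}$. This holds even for tight instances with $b=1$, all sinks in the first quadrant and all numbers polynomially bounded in $n$.*

*Proof.* Choose an integer $M\ge N$ with $M^\delta>5GW$ that is polynomially bounded in the size of $\Phi$. Then $n\le5GM$ and hence $n^{1-\delta}W<M$. If $\Phi$ is satisfiable, the algorithm returns a tree shorter than $M$ by Lemmata 2 and 3. Otherwise it cannot do so, by Lemmata 2 and 4. ∎

**Conclusion 1.** *For every fixed $0<\delta<1$, it is NP-hard to approximate the Depth-Restricted Rectilinear Steiner Arborescence Problem within a factor $n^{1-\delta}$.*

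*Remark 1.* Coinciding sinks are not essential. Move the $i$-th sink to the right by $i/n^2$ and raise its deadline by the same amount. The tree of Lemma 3 stays feasible and grows by at most $1$. In Lemma 4 the vertices $s_q$ remain distinct, and the excluded paths still have a detour greater than $1$. Scaling all data, including $b$, by $n^2$ restores integrality.

## 4 Polynomial time algorithms

We show that the strict inequality in Theorem 1 cannot be relaxed. Let MST be the length of a minimum spanning tree on the root and the sinks, so that $\mathrm{MST}\le2\,\mathrm{OPT}$. Doubling this tree and taking shortcuts gives a path $P$ through the sinks $t_1,\dots,t_n$ of length at most $2\,\mathrm{MST}$. We let it start at a sink $t_1$ for which $k_t$ is minimal.

Balanced trees over such a path are a standard way to combine logarithmic depth with logarithmic weight; see [4] for related trade-offs. To respect individual deadlines we use an alphabetic code in the manner of Gilbert and Moore [5].

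**Theorem 2.** *A tree of lateness at most $b$ and length at most $(4\lambda+3)\,\mathrm{MST}=O(\log n)\cdot\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* If $k_{t_1}\ge\lambda$, set $d_i=\lambda$ for all $i$. Otherwise set $d_i=\min\{k_{t_i},2\lambda\}+1$. We assign half-open intervals of lengths $2^{-d_i}$ to the sinks from left to right. The first one starts at $0$. The $i$-th one starts at the first multiple of $2^{-d_i}$ that is not before the end of the previous interval.

All intervals lie in $[0,1)$. In the first case there are no gaps and $n2^{-\lambda}\le1$. In the second case the gap before the $i$-th interval is shorter than $2^{-d_i}$, there is no gap before the first interval, and $d_1\le\lambda$. So the last interval ends no later than
$$\sum_i2\cdot2^{-d_i}-2^{-d_1}\le K+n2^{-2\lambda}-2^{-\lambda}\le1 .$$

Regard the intervals as nodes of the binary tree of all dyadic subintervals of $[0,1)$. Take the union of their root paths, suppress all nodes with one child, and attach the result to $r$. We obtain a topology with $h(t_i)\le d_i\le k_{t_i}+1$. By Lemma 1, its box embedding has lateness at most $b$.

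The sinks below a Steiner point are consecutive on $P$, and half the perimeter of its box is at most the length of the corresponding subpath. For Steiner points of equal depth these subpaths are disjoint. All Steiner points have depth at most $2\lambda$. By Lemma 1, the edges leaving them have total length at most $(2\lambda+1)\cdot2\,\mathrm{MST}$. The edge leaving $r$ has length at most MST. ∎

If the deadlines have to be met exactly, we obtain a bound in terms of the depth. Let $D$ be the least integer with $\sum_t2^{-\min\{k_t,D\}}\le1$. This is the least possible maximum depth of a feasible tree, so $D\le n-1$. If $K<1$, then $D\le\lceil\log(n/(1-K))\rceil$.

**Theorem 3.** *A feasible tree of length at most $(2(\lambda+1)D+1)\,\mathrm{MST}=O(D\log n)\cdot\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* Let $k'_t=\min\{k_t,D\}$, which is at least $1$ as $n\ge2$. Halve the sequence $t_1,\dots,t_n$ recursively into *ranges*. The ranges with more than one sink form at most $\lambda$ layers of disjoint ranges.

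We build the topology in rounds $k=D,\dots,1$. At the start of round $k$, each sink with $k'_t=k$ is stored at its one-element range. Then we process the ranges bottom-up. A range forms as many pairs as possible from the vertices stored at it and those handed up by its two halves. Each pair gets a new parent, which is stored at the range for the next round. An unpaired vertex is handed up. In the top range it is stored for the next round instead.

By induction, round $k$ starts with $\lceil\sum_{t:k'_t\ge k}2^{k-k'_t}\rceil$ stored vertices. Hence one vertex remains after round $1$, and we attach it to $r$. A sink gains at most one ancestor per round, so $h(t)\le k'_t$ and the box embedding is feasible.

In each round a range receives at most two vertices from its halves. By induction it stores at most one vertex and forms at most one pair. For the top range both bounds are two. All sinks below a new parent belong to the range that created it. By Lemma 1, one round therefore contributes at most $(\lambda+1)\cdot2\,\mathrm{MST}$ to the length. The edge leaving $r$ adds at most MST. ∎

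In particular, a factor $O(\log^2n)$ is possible without lateness whenever $1-K\ge n^{-O(1)}$. By Theorem 1, the factor $D$ cannot be replaced by $D^{1-\delta}$ unless P = NP.

## 5 Dynamic programming

We turn to the approximation scheme. In this section all positions lie in the grid $\mathcal G=\{-U,\dots,U\}^2$, where $U$ is a power of two. The deadlines and $b>0$ may be rational.

We use the shifted dissection of Arora [1]. For a *shift* $\sigma\in\{0,\dots,2U-1\}^2$, the square $[-U,3U)^2-\sigma$ contains $\mathcal G$. We divide it recursively into four *cells*, down to cells of side $1$.

Let $0<\alpha\le1$, let $\mu$ be the least power of two with $\mu\ge8\log(4U)/\alpha$, and let $\Lambda_i=\max\{1,2^i/\mu\}\cdot\mathbb Z^2$. The *portals* of a cell of side $2^i$ are the points of $\Lambda_i$ in it. The *hubs* are the points of $\Lambda_i\cap[-2^i,2^i]^2$ for $0\le i\le\log(2U)$. For a cell $C$, let $B(C)$ consist of the hubs and the portals of all cells containing $C$, including $C$ itself. Then $|B(C)|=O(\mu^2\log(4U))$.

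For $x,y\in\mathcal G$ let $C$ be the smallest cell containing both, and define the *detour*
$$\chi(x,y)=\min_{\gamma\in B(C)}\big(\|x-\gamma\|+\|\gamma-y\|\big)-\|x-y\| .$$
If all vertices of a tree lie in $\mathcal G$, its *routed length* and *routed arrival times* are obtained by adding the detour to the length of every edge.

**Proposition 2.** *For every shift we have $\chi(x,y)\le\alpha\|x\|$. For a uniformly random shift we have $\mathbb E\,\chi(x,y)\le\alpha\|x-y\|$.*

*Proof.* The origin is a hub. For $x\ne0$ take the least $i$ with $2^i\ge\|x\|$. There is a hub within distance $2^i/\mu$ of $x$, so $\chi(x,y)\le4\|x\|/\mu$.

If $C$ has side $2^i$, it has a portal within distance $2\cdot2^i/\mu$ of $x$, so $\chi(x,y)\le4\cdot2^i/\mu$. For $i=0$ the detour is zero. For $i\ge1$ the cells of side $2^{i-1}$ must separate $x$ and $y$, which happens with probability at most $\|x-y\|/2^{i-1}$. Summing over $i\le\log(4U)$ proves the claim. ∎

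At each Steiner point we call the edge to a child with the largest number of sinks below it *heavy*, breaking ties arbitrarily, and the other edge *light* [13]. A root-sink path contains at most $\lambda$ light edges. The dynamic program cuts the tree into paths along heavy edges and counts their parts by rounded type, as is done for vehicle routes in [3].

**Lemma 5.** *Fix a shift and let $0<\varepsilon\le1$. There is an algorithm that either fails or returns a tree with $a(t)\le(1+\varepsilon)l_t$ for all $t$. If some tree on $\mathcal G$ has routed length $c^*$ and its routed arrival times meet the deadlines, then the algorithm returns a tree of length at most $c^*$. The running time is $2^{\operatorname{poly}(\log(nU),1/\alpha,1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Let $\eta=\varepsilon/(4(\lambda+1)\log(8U))$. A routed edge has length at most $4U$, since the origin is a hub. So all times and durations in a routed tree belong to
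$$\Theta=\{i+jb:\ i,j\in\mathbb Z,\ 0\le i\le4Un,\ 0\le j\le n\}.$$
Let $\Gamma$ consist of $0$ and of the least and the greatest element of $\Theta$ in each interval $[(1+\eta)^k,(1+\eta)^{k+1})$, $k\in\mathbb Z$, that meets $\Theta$. The positive elements of $\Theta$ lie in $[1,8Un]\cup[b,2nb]$. Hence $|\Gamma|=O(\log(nU)/\eta)$.

*Pieces.* A *piece* has a rank in $\{0,\dots,\lambda\}$, an entry, an exit, a duration $\Delta$ and a set of *checkpoints* $(o,\theta)$. Entry and exit are points or the symbol $\bot$. A checkpoint asks that the place at time offset $o$ from the start of the piece be reached by time $\theta$.

Let $x\in\mathcal G$ lie in the cell $C$ of side $1$, and let $\gamma_0,\gamma_1,\gamma_2\in B(C)$. A vertex at $x$ is represented by *elementary pieces* as follows.

- The root gives a piece of rank $0$ from $\bot$ to $\gamma_1$ with duration $\|\gamma_1\|$.
- A sink $t$ gives a piece of any rank from $\gamma_0$ to $\bot$ with duration $\|\gamma_0-x\|$ and checkpoint $(\|\gamma_0-x\|,l_t)$.
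- A Steiner point, with a rank $\rho<\lambda$ and a guessed time $\theta\in\Theta$, gives two pieces. The first has rank $\rho$, leads from $\gamma_0$ to $\gamma_1$, and has duration $\|\gamma_0-x\|+b+\|x-\gamma_1\|$ and checkpoint $(\|\gamma_0-x\|+b,\theta)$. The second has rank $\rho+1$, leads from $\bot$ to $\gamma_2$, and has duration $\theta+\|x-\gamma_2\|$.

The cost of the vertex is the sum of the distances from $x$ to the points $\gamma_i$ it uses.

Every piece gets a *label* $(X,Y)\in\Gamma^2$, which estimates its duration and its starting time. For an elementary piece we require $\Delta\le(1+\eta)X$, and $Y/(1+\eta)+o\le\theta$ if it has a checkpoint $(o,\theta)$.

Pieces $P_1,\dots,P_s$ of equal rank, $s\ge1$, can be concatenated if for each $i<s$ the exit of $P_i$ is a point and equals the entry of $P_{i+1}$. Durations are added and offsets are shifted accordingly. If $P_i$ has label $(X_i,Y_i)$, we require of the new label that
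$$\sum_iX_i\le(1+\eta)X\qquad\text{and}\qquad\frac{Y}{1+\eta}+\sum_{j<i}X_j\le Y_i\quad(i=1,\dots,s). \tag{4}$$

*The algorithm.* A *configuration* of a cell of side $1$ consists of labelled elementary pieces for all sinks in the cell, for the root if it lies there, and for any number of Steiner points. A configuration of a larger cell $C$ arises from configurations of its four subcells by partitioning their pieces into sequences and concatenating each sequence. We only admit configurations with at most $3n$ pieces and with all entries and exits in $B(C)\cup\{\bot\}$. The cost is the total cost of the vertices.

The *type* of a piece consists of its rank, entry, exit and label. For each cell and each multiset of types we compute a cheapest configuration. A cell has $Z=\operatorname{poly}(\log(nU),1/\alpha,1/\varepsilon)$ types and thus at most $(3n+1)^Z$ multisets.

In a cell of side $1$ we fill this table by adding one vertex at a time. For larger cells, we first decide whether a multiset of types can be concatenated into one piece of a given type. This is a recursion over submultisets, since a prefix of the sequence matters only through its multiset and its last exit. A second recursion, over pairs of multisets, removes one sequence at a time and decides which multisets arise from those of the subcells. This gives the running time. Finally we take a cheapest configuration of the top cell in which all entries and exits are $\bot$, and fail if there is none.

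*The result is a tree that nearly meets the deadlines.* Each final piece starts at the root or at a Steiner point, passes through Steiner points and ends at a sink. Join consecutive vertices by edges. Then every vertex has the required degrees. A piece of rank $0$ starts at the root, and a piece of rank $\rho+1$ starts at a vertex on a piece of rank $\rho$. So we obtain a tree. Its length is at most the cost by the triangle inequality.

We claim that each piece of a cell of side $2^k$ satisfies, with $\kappa=(1+\eta)^{k+1}$,
$$\Delta\le\kappa X\qquad\text{and}\qquad o+\kappa Y\le\kappa^2\theta\quad\text{for all its checkpoints.} \tag{5}$$
For elementary pieces this follows from the definition. Suppose that $P_1,\dots,P_s$ satisfy (5) with $\kappa$. By (4), their concatenation has duration at most $(1+\eta)\kappa X$. A checkpoint $(o_i,\theta)$ of $P_i$ gets the offset
$$o\le\kappa\sum_{j<i}X_j+o_i\le\kappa Y_i-\frac{\kappa Y}{1+\eta}+o_i\le\kappa^2\theta-\frac{\kappa Y}{1+\eta}.$$
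Multiplying by $(1+\eta)^2$ gives (5) with $(1+\eta)\kappa$ in place of $\kappa$.

In the top cell we thus have $o\le\kappa^2\theta$ with $\kappa=(1+\eta)^{\log(8U)}$. We show by induction on $\rho$ that the signal reaches each checkpoint $(o,\theta)$ of rank $\rho$ by time $\kappa^{2\rho}o\le\kappa^{2\rho+2}\theta$. This is clear for $\rho=0$. For $\rho>0$, the offset $o$ includes the guessed time $\theta_0$ of the Steiner point at which the piece starts. By induction the signal leaves that point by time $\kappa^{2\rho}\theta_0$, and the rest of $o$ bounds the remaining delay. Since $\kappa^{2\lambda+2}\le e^{\varepsilon/2}\le1+\varepsilon$, we get $a(t)\le(1+\varepsilon)l_t$.

*The length is at most $c^*$.* Take the tree from the statement and cut each edge at a point $\gamma$ attaining its detour. At a Steiner point, let the first piece follow the heavy edge and let $\theta$ be the routed time at which the signal leaves the point. Ranks count light edges. This gives $3n-1$ elementary pieces of total cost $c^*$.

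In a cell $C$ of side greater than $1$, concatenate the maximal runs of consecutive elementary pieces whose vertices lie in $C$. An edge with exactly one end in $C$ is cut at a point of $B(C)$, so the entries and exits are admissible. For each piece obtain $X$ by rounding its duration down to $\Gamma$. Obtain $Y$ by rounding its routed starting time up to $\Gamma$, where the starting time is $0$ if the entry is $\bot$. Rounding changes a value by a factor of at most $1+\eta$, so all conditions on labels hold. ∎

## 6 An approximation scheme

Proposition 2 bounds the detours on a path only in expectation, whereas every sink has to meet its deadline. We therefore rebuild those parts of a tree on which the detours are large.

**Lemma 6.** *Let $0<\varepsilon\le1$ and $\alpha=\varepsilon^2/\lambda^3$. Let $(S,\pi)$ be a tree on $\mathcal G$ with arrival times $a(t)$. For some shift there is a tree on $\mathcal G$ with routed length at most $(1+3\varepsilon)c(\pi)$ and routed arrival times at most $(1+16\varepsilon)a(t)$.*

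*Proof.* Let $\beta=\varepsilon/\lambda$, so that $\alpha=\beta^2/\lambda$. For a Steiner point $v$ put $a(v)=d_\pi(v)+b(h(v)+1)$. A *chunk* is a maximal path $v_1,\dots,v_s$ of Steiner points, joined by heavy edges, on which $\tau=2^{\lfloor\log a(v)\rfloor}$ is constant. The chunks partition the Steiner points.

The $s-1$ inner edges of a chunk have total length less than $\tau$, and $(s-1)b<\tau$. Moreover $\|\pi(v_i)\|<2\tau$, so every edge starting at $\pi(v_i)$ has detour at most $2\alpha\tau$.

Choose the shift at random. Call a chunk *bad* if the detours of its inner edges sum to more than $\beta\tau$. By Markov's inequality this happens with probability at most $\alpha/\beta$. A bad chunk has $s-1>\beta/(2\alpha)$, and therefore
$$b<2\alpha\tau/\beta. \tag{6}$$

Let $w_1,\dots,w_{s+1}$ be the children of chunk vertices that lie outside the chunk, where $w_i$ is a child of $v_{\min\{i,s\}}$. The *replacement* of the chunk is a balanced binary tree with leaves $w_1,\dots,w_{s+1}$ in this order. Its Steiner points form at most $\lambda$ layers. A Steiner point whose first leaf is $w_i$ is placed at $\pi(v_i)$. The replacement does not depend on the shift. Its top vertex lies at $\pi(v_1)$, so chunks can be replaced independently of each other.

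By the triangle inequality, no path from the top vertex to a leaf $w_i$ becomes longer. Let $c_Q$ be the total length of the edges leaving the vertices of a chunk $Q$. Each layer of the replacement uses shortcuts of disjoint parts of the chunk, and each old edge into a leaf is used once. Hence the replacement has length at most $\lambda c_Q$.

We replace all bad chunks. The expected routed length due to $Q$ is at most
$$(1+\alpha)c_Q+\frac\alpha\beta\,\lambda c_Q+\alpha\lambda c_Q\le(1+3\varepsilon)c_Q .$$
Here the last term on the left bounds the expected detours of the replacement, whether or not it is used. The edge leaving $r$ has no detour. So some shift gives the claimed length.

Consider the additional delay of a path that passes through a chunk. If the chunk is not bad, it is at most $\beta\tau+2\alpha\tau\le4\beta\tau$. If the chunk is bad, it is at most $\lambda(b+2\alpha\tau)\le4\beta\tau$ by (6).

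The light edges split the path to a sink $t$ into at most $\lambda+1$ parts. Within one part, the values $\tau$ of the chunks are distinct powers of two not exceeding $a(t)$. The total additional delay is thus at most $4\beta\cdot2(\lambda+1)a(t)\le16\varepsilon\,a(t)$. ∎

It remains to move an arbitrary instance to a small grid.

**Theorem 4.** *For $0<\varepsilon\le1$, a tree of length at most $(1+\varepsilon)\,\mathrm{OPT}$ with $a(t)\le(1+\varepsilon)l_t$ for all $t\in T$ can be computed deterministically in time $2^{\operatorname{poly}(\log n,1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* It suffices to obtain factors $1+O(\varepsilon)$. If all sinks lie at the origin, Section 2 gives a feasible tree of length $0$. Otherwise let $U$ be the least power of two with $U\ge n/\varepsilon^2$. Scale the positions, the deadlines and $b$ by a common factor so that $\max_t\|p(t)\|=U$. Then $n/\varepsilon\le\varepsilon\,\mathrm{OPT}$.

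Call a sink *near* if $l_t\le1/\varepsilon$, and *far* otherwise. We move each near sink to the origin and set $l'_t=l_t-\|p(t)\|$. For a far sink we round both coordinates down and set $l'_t=l_t+4$. We claim that the new instance has a feasible tree on $\mathcal G$ of length at most $(1+12\varepsilon)\,\mathrm{OPT}$.

Take an optimal tree. By projection we may assume that it lies in $[-U,U]^2$. First move every Steiner point $v$ with $d_\pi(v)\le1/\varepsilon$ to the origin. These points form an initial part of each root path, so no root path becomes longer. All proper ancestors of near sinks now lie at the origin.

Next, let $x^+(v)$ and $x^-(v)$ be the total distances travelled to the right and to the left on the path to a Steiner point $v$. Replace its first coordinate $x^+(v)-x^-(v)$ by $\lfloor x^+(v)\rfloor-\lfloor x^-(v)\rfloor$, and treat the second coordinate likewise. Each coordinate changes by less than $1$, so $v$ lands in $\mathcal G$. Both rounded quantities are nondecreasing along a root path. Hence the horizontal length of the path to $v$ is at most $\lfloor x^+(v)\rfloor+\lfloor x^-(v)\rfloor$, and no path to a Steiner point becomes longer.

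After the sinks are moved, the last edge to a far sink has grown by at most $4$ in this rounding step. A near sink is reached at time $b\,h(t)\le l_t-\|p(t)\|$. So the deadlines $l'_t$ are met. Every vertex has moved by at most $3/\varepsilon$ in total, and there are fewer than $2n$ edges. The length has therefore grown by at most $12n/\varepsilon$, which proves the claim.

We run the algorithm of Lemma 5 for all $4U^2$ shifts, with $\alpha=\varepsilon^2/\lambda^3$ and deadlines $(1+16\varepsilon)l'_t$, and keep the shortest result. By Lemma 6, it has length at most $(1+3\varepsilon)(1+12\varepsilon)\,\mathrm{OPT}$. Its arrival times are at most $\varphi\,l'_t$, where $\varphi=(1+\varepsilon)(1+16\varepsilon)$.

Finally we move the sinks back, which adds at most $2n/\varepsilon\le2\varepsilon\,\mathrm{OPT}$ to the length. A near sink is reached by time $\varphi(l_t-\|p(t)\|)+\|p(t)\|\le\varphi\,l_t$. A far sink is reached by time $\varphi(l_t+4)+2\le\varphi(1+6\varepsilon)l_t$. ∎
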